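# Nearly Tight FPT Approximations for k-Means and k-Median with Centers at Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study metric k-Means and k-Median when every client may be used as a center. In fixed-parameter time, we lower the approximation factor for k-Means from 1+8/e ≈ 3.943 to 2.55, and we show that factors below 227/92 ≈ 2.467 are impossible under the Gap-ETH. For k-Median, the same proofs lower the factor from 1.546 to 1.46, against a lower bound of 1.45.

## 1 Introduction

How much easier does clustering become when the data points themselves may serve as centers? In k-Median and k-Means we are given clients $C$ and candidate facilities $\mathbb F$ in an $n$-point metric space. We open $k$ facilities to minimize the total distance, or total squared distance, from the clients to the open facilities.

Cohen-Addad, Gupta, Kumar, Lee and Li [CGKLL19] obtained the factors $1+2/e+\varepsilon$ and $1+8/e+\varepsilon$ in FPT time $f(k,\varepsilon)n^{O(1)}$. They also proved these factors optimal under the Gap-ETH. Their hard instances, however, forbid centers at clients. They left open the *non-bipartite* case $C\subseteq\mathbb F$, which includes the usual task of clustering a finite metric space.

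For this case, Anand and Lee [AL24] improved the k-Median factor to about 1.546. To our knowledge this is still the best factor, and nothing below $1+8/e$ was known for k-Means.

**Our Results.** We improve both factors.

**Theorem 1 (Algorithm for k-Means/k-Median).** *If $C\subseteq\mathbb F$, a randomized algorithm finds, with high probability, a 2.55-approximation for k-Means and a 1.46-approximation for k-Median in time $2^{O(k^2\log k)}n^{O(1)}$.*

Little room remains for further improvement.

**Theorem 2 (Hardness).** *Assume the Gap-ETH and let $\varepsilon>0$. No FPT algorithm approximates k-Means within $227/92-\varepsilon$, or k-Median within $29/20-\varepsilon$, even when $C=\mathbb F$.*

| FPT time, $C\subseteq\mathbb F$ | Earlier hardness | Theorem 2 | Theorem 1 | Earlier algorithm |
|---|---|---|---|---|
| k-Means | 1+3/e ≈ 2.104 | **2.467** | **2.55** | 3.943 [CGKLL19] |
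| k-Median | 1+1/e ≈ 1.368 | **1.45** | **1.46** | 1.546 [AL24] |

We do not determine the exact thresholds: the remaining gaps are below 3.4% and 0.7%. Our algorithm is also slower than that of [CGKLL19], and the exponent of $n$ is a very large constant.

**Roadmap:** Section 2 proves Theorem 1, with one numerical lemma deferred to Appendix A. Section 3 proves Theorem 2.

### 1.1 Our Techniques

We start with the coresets and leaders of [CGKLL19]. Anand and Lee round an LP and, with some probability, replace a cluster's facility by its leader. We let *one open client help two clusters*, while only one of them gives up its facility. This raises three issues.

- A client close to one candidate facility of a cluster should be close to the clients of its other candidates too. We enforce this with short fingerprints, modeled on the container argument of Kleitman and Winston [KW82].
- Clusters compete for partners and must split the price of a shared center. We resolve this with Scarf's lemma, following its use for stable matchings [AF03, NV18].
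- Sharing creates correlations. We cut the sparse support of Scarf's solution into bounded pieces by shifting [Bak94], and round each piece jointly. Hölder's inequality then reduces the analysis to one-variable estimates.

The hardness proof uses Feige's partition gadget [Fei98] with two provers. The observation that small hyperedges limit the value of opening a client is from [AL24].

### 1.2 Related Work

The earlier hardness factors above come from the reduction of Guha and Khuller [GK99], combined with the FPT hardness of Max k-Coverage in [CGKLL19]. For polynomial time, [AL24] gives a 1.416-hardness for non-bipartite k-Median under the Unique Games Conjecture.

Polynomial-time factors for arbitrary $\mathbb F$ include $2+\varepsilon$ for k-Median [CGLSS25] and $4.9+\varepsilon$ for k-Means [A+26]. A recent preprint [Ope26] claims $1+2/e+\varepsilon$ for k-Median. For non-bipartite k-Means, [PSS26] gives a fast FPT $(4+\varepsilon)$-approximation. Theorem 1 improves on all these factors in the non-bipartite case.

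### 1.3 Preliminaries

Let $p=1$ for k-Median and $p=2$ for k-Means. With client weights $w_j$, initially 1, a set $F\subseteq\mathbb F$ has $\mathsf{cost}(F)=\sum_j w_j\,d(j,F)^p$. We write $t_+=\max(t,0)$.

The Gap-ETH [Din16, MR17] asserts that, for some $\delta>0$, no $2^{\delta n}$-time algorithm distinguishes satisfiable 3-SAT formulas with $n$ variables and $O(n)$ clauses from those of value below $1-\delta$. Against randomized algorithms we use its randomized form.

## 2 The Approximation Algorithm

In this section $\varepsilon$ is a sufficiently small absolute constant, and $1/\varepsilon$ is an integer.

### 2.1 The Intuition

Suppose the LP splits a client evenly between two clusters, at distance 1 in each. If neither rounded facility is near the client, it travels distance 3. This drops to 2 if some open client "helps" one of the two clusters.

Pair up the clusters. With probability $\pi$, let each pair open a common client and close one of its two facilities. If our client's clusters lie in different pairs, its expected cost is
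$$1+(2^p-1)\Big(\frac12+\frac\pi4\Big)^2+(3^p-2^p)\frac{(1-\pi)^2}{4}.$$
The best $\pi$ gives exactly the constants of Theorem 2. In general, distances vary, a perfect pairing need not exist, and a client may be split many ways. We show that these complications cost little.

### 2.2 Client Reduction via Coresets

If $|C|\le k$, open $C$. Otherwise guess the largest connection distance $\Lambda>0$ in an optimal solution. Replace each nonzero distance $t$ by $\min(t,4n\Lambda)+\varepsilon\Lambda/n$. The result is a metric with polynomial aspect ratio, and the optimum grows by a factor of at most $1+3\varepsilon$. A 3-approximation in the new metric uses no truncated distance, so its original cost is at most its new cost.

**Theorem 3 ([Che09, FL11]).** *In randomized polynomial time one can find $(k\log n/\varepsilon)^{O(1)}$ clients with positive weights that, with high probability, preserve the cost of every $k$-set of facilities within a factor $1\pm\varepsilon$.*

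From now on $C$ is this coreset, so $C\subseteq\mathbb F$ still holds. Let $f_1^\star,\dots,f_k^\star$ be optimal for it, with cost $\mathsf{OPT}$. Let $\hat d$ be $d$ rounded up to a power of $1+\varepsilon$, with zero unchanged. It takes $O(\log n)$ values.

### 2.3 Reduction to Nominal Distances

Guess the *leader* $\ell_i$, a client nearest to $f_i^\star$, and the radius $r_i=\hat d(\ell_i,f_i^\star)$. Put
$$b_j=\min_i\big(d(j,\ell_i)+r_i\big),\qquad \Psi=\sum_j w_jb_j^p.$$
Since $b_j\le4\min_i d(j,f_i^\star)$, we have $\Psi\le16\,\mathsf{OPT}$.

For a list $\mathcal T$ of pairs $(z,s)$ with $z\in C$, define
$$g_{\mathcal T}(j)=\min\Big\{3b_j,\ \max_{(z,s)\in\mathcal T}(d(j,z)-s)_+\Big\},\qquad \Phi(\mathcal T)=\sum_j w_jb_j^{p-1}g_{\mathcal T}(j),$$
with $g_\varnothing=0$.

The *fingerprint* of a facility $f$ is built from the empty list. While some pair $(z,\hat d(z,f))$ increases $\Phi$ by more than $\varepsilon\Psi/k$, append the first such pair. Since $\Phi\le3\Psi$, a fingerprint has at most $3k/\varepsilon$ entries.

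Guess the fingerprint $\mathcal T_i$ of each $f_i^\star$. Let $F_i$ consist of the facilities $f$ that have fingerprint $\mathcal T_i$, have $\ell_i$ as a nearest client, and satisfy $\hat d(\ell_i,f)=r_i$. Then $f_i^\star\in F_i$. Setting $h_i(j)=\min_{f\in F_i}\hat d(j,f)$, we have
$$h_i(\ell_i)=r_i\le h_i(j),\qquad d(j,f)\le h_i(j)+2r_i\quad(j\in C,\ f\in F_i).\tag{1}$$

**Definition 4 (Outcome).** In an *outcome*, each index $i\in[k]$ is either *open*, with a facility $f_i\in F_i$, or *closed*. An index may have one *helper* $z_i\in C$ with $h_i(z_i)\le2r_i$, and a closed index must have one. The resulting solution consists of all the $f_i$ and all helpers. The *nominal distance* $N_j$ is the minimum of $d(j,f_i)$ over open indices and of $h_i(j)+h_i(z_i)$ over indices with helpers.

**Lemma 5.** *Every outcome has cost at most $\sum_jw_jN_j^p+96\varepsilon\,\mathsf{OPT}$.*

*Proof.* For an index $i$ with a helper, let
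$$e_i(j)=\big(\min\{3b_j,\ d(j,z_i)-h_i(z_i)\}-h_i(j)\big)_+.$$
The triangle inequality gives $g_{\mathcal T_i}(j)\le d(j,f)$ for all $f\in F_i$, so $g_{\mathcal T_i}\le h_i$. Appending $(z_i,h_i(z_i))$ to $\mathcal T_i$ therefore raises $g_{\mathcal T_i}(j)$ by at least $e_i(j)$. The fingerprint of the facility attaining $h_i(z_i)$ stopped at $\mathcal T_i$. Hence
$$\sum_jw_jb_j^{p-1}e_i(j)\le\varepsilon\Psi/k.$$

Let $D_j$ be the true distance from $j$ to the solution, and let $i$ attain $b_j$. If $i$ is open, then $D_j\le b_j$. Otherwise $D_j\le d(j,\ell_i)+r_i+h_i(z_i)\le3b_j$.

Consequently, every index $i$ with a helper satisfies
$$D_j\le\min\{3b_j,d(j,z_i)\}\le h_i(j)+h_i(z_i)+e_i(j).$$
Thus $D_j\le N_j+\sum_ie_i(j)$. As $D_j\le 3b_j$, this gives $D_j^p\le N_j^p+p(3b_j)^{p-1}\sum_ie_i(j)$. The weighted sum of the error terms is at most $6\varepsilon\Psi$. ∎

### 2.4 Sharing Helpers

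We use three *shapes* $\sigma=(\pi_\sigma,c_\sigma)$. The two entries are the probabilities of having a helper and of being closed:
$$S=(\pi,\pi/2),\qquad W=(1/4,1/4),\qquad T=(\pi,0).$$
Each shape has a multiplier $\Gamma_\sigma$. The parameters are as follows.

| | $\pi$ | $a=4\pi$ | $\Gamma_S$ | $\Gamma_W$ | $\Gamma_T$ |
|---|---|---|---|---|---|
| $p=1$ | 2/5 | 8/5 | 1 | 1.192 | 0.801 |
| $p=2$ | 1/2 | 2 | 1 | 1.43 | 0.65 |

A *contract* $e$ has one or two member indices, a client $z_e$, and an intensity $I_e$. It gives each member certain amounts of the shapes. *Executing* it makes $z_e$ the helper of its members and closes exactly one of them. There are two kinds.

- The *loop* at $i$ has client $\ell_i$ and intensity $1/4$. It gives $i$ one unit of $W$, and its execution closes $i$.
- A *pair contract* $(i,i',z,\eta)$ has $i\ne i'$, client $z\in C$, parameter $\eta\in\{0,\varepsilon,\dots,1\}$, and intensity $\pi$. Both members receive $1-\eta$ units of $S$. In addition, $i$ receives $a\eta$ units of $W$, and $i'$ receives $\eta$ units of $T$. Its execution closes $i$ with probability $(1+\eta)/2$ and $i'$ otherwise.

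For every member $i$ of a contract $e$, its amounts $n_\sigma$ satisfy
$$\sum_\sigma n_\sigma\pi_\sigma=I_e,\qquad\sum_\sigma n_\sigma c_\sigma=I_e\Pr[\text{executing $e$ closes $i$}].\tag{2}$$

The *load* of $e$ on $i$ is $M_{ie}=\sum_\sigma n_\sigma\in[1,2]$, and $M_{ie}=0$ for nonmembers. The *score* of $e$ for $i$ is $h_i(z_e)^p\sum_\sigma n_\sigma\Gamma_\sigma/M_{ie}$. So a loop has score $\Gamma_Wr_i^p$. A pair contract has scores $\Gamma^+(\eta)h_i(z)^p$ and $\Gamma^-(\eta)h_{i'}(z)^p$, where
$$\Gamma^+(\eta)=1+\frac{a(\Gamma_W-1)\eta}{1+(a-1)\eta},\qquad\Gamma^-(\eta)=1-(1-\Gamma_T)\eta.$$

**Theorem 6 (Scarf [Sca67]; this form is in [NV18]).** *Let $M$ be a nonnegative matrix without zero columns. Suppose each row linearly orders the columns in which it is positive. Then $\{y\ge0:My\le\mathbf1\}$ has an extreme point $y$ with the following property. For each column $e$, some row $i$ has $M_{ie}>0$ and $(My)_i=1$, and weakly prefers to $e$ every column $e'$ with $M_{ie'}y_{e'}>0$.*

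Apply this with each index preferring lower scores, breaking ties arbitrarily. The loops force $My=\mathbf1$. Let $\rho_i$ be the largest score for $i$ among its contracts in the support of $y$. The loops also give $\rho_i\le\Gamma_Wr_i^p$. Since $\Gamma_W/\Gamma_T\le2^p$, every member $i$ of a support contract $e$ has $h_i(z_e)\le2r_i$, as Definition 4 requires.

The next lemma says that, for any client, at most one index is poorly helped, and the other indices compensate for it.

**Lemma 7 (Stability).** *For every client $j$ there are an index $i_0$ and $\eta\in[0,1]$ such that*
$$\rho_{i_0}\le(\Gamma^+(\eta)+\varepsilon)\,h_{i_0}(j)^p,\qquad\rho_i\le\Gamma^-(\eta)\,h_i(j)^p\quad(i\ne i_0).$$

*Proof.* Let $t_i=\rho_i/h_i(j)^p$. If $h_i(j)=0$, then $\rho_i=0$ and we set $t_i=0$. By (1), $t_i\le\Gamma_W=\Gamma^+(1)$. Let $i_0$ maximize $t_i$. If $t_{i_0}\le1$, take $\eta=0$.

Otherwise take the largest grid value $\eta$ with $\Gamma^+(\eta)<t_{i_0}$. The first inequality holds because $\Gamma^+$ is 1-Lipschitz. For the contract $(i_0,i,j,\eta)$, the row promised by Theorem 6 cannot be $i_0$. So it is $i$, which gives the second inequality. ∎

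**Lemma 8 (Small groups).** *There is an efficiently sampleable partition of $[k]$ into groups of size $O_\varepsilon(1)$, together with a vector $y'\ge0$ supported within the support of $y$, such that:*

- *each contract in the support of $y'$ lies within one group;*
- *the deficit $\theta_i=1-(My')_i$ satisfies $\theta_i\ge0$ and $\mathbb E\,\theta_i\le9\varepsilon$ for every $i$.*

*Proof.* View the pair contracts in the support as edges on $[k]$. Their columns are linearly independent, so no component has more edges than vertices. Orient the edges so that each vertex is the tail of at most one.

Call $M_{ie}y_e$ the weight of $e$ at $i$. At each vertex, consider the incoming edges of weight below $\varepsilon$, and let $s$ be their total weight. Raise $\lfloor s/\varepsilon\rfloor$ of them to weight $\varepsilon$ and delete the rest.

The incoming weight of a vertex drops by at most $\varepsilon$. Its outgoing weight changes by at most $2\varepsilon$, because loads lie in $[1,2]$. After dividing the whole vector by $1+2\varepsilon$, every row sum lies in $[1-5\varepsilon,1]$. All degrees are now at most $1/\varepsilon+1$.

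Next, delete a uniformly random edge from each cycle of length at least $1/\varepsilon$. Root each component at its remaining cycle, or at any vertex if it has none. Choose a random residue modulo $1/\varepsilon$. For every depth $t$ with that residue, delete all edges between depths $t$ and $t+1$.

The remaining components have bounded degree and diameter at most $3/\varepsilon$, so they have bounded size. These are the groups. A vertex meets a randomly deleted edge with probability at most $4\varepsilon$. ∎

Add $\theta_i$ to the loop at each $i$, and call the resulting vector $\bar y$. Then $M\bar y=\mathbf1$.

### 2.5 The Rounding

For a group $G$, let $\mathbf f$ range over $\prod_{i\in G}F_i$. We solve the following polynomial-size LP, in which all variables are nonnegative:
$$\begin{aligned}
\min\ &\sum_jw_j\mathsf{LP}_j,\quad\text{where }\mathsf{LP}_j=\sum_{G,\ i\in G,\ \mathbf f}(1+2\theta_i)\,\hat d(j,f_i)^p\,x_j(i,\mathbf f),\\
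\text{s.t. }&\sum_{\mathbf f}\mu_G(\mathbf f)=1,\qquad\sum_{i\in G}x_j(i,\mathbf f)\le\mu_G(\mathbf f),\qquad\sum_{G,\ i\in G,\ \mathbf f}x_j(i,\mathbf f)=1.
\end{aligned}$$
The optimal clustering is feasible. By Lemma 8, the expected LP value is at most $(1+O(\varepsilon))\mathsf{OPT}$.

Give each contract $e$ a finite union of intervals $J_e\subseteq[0,1]$ of length $\bar y_eI_e$, so that contracts with a common member get disjoint sets. This can be done greedily: by (2), the lengths at each index total at most $1/2$.

Now do the following for each group $G$, with all draws independent.

1. Draw a uniform $\xi\in[0,1]$ and execute the contracts $e$ of $G$ with $\xi\in J_e$.
2. Draw $\mathbf f\sim\mu_G$ and open $f_i$ for each $i\in G$ that was not closed.

This produces an outcome. Each executed contract opens one client and closes one index, so at most $k$ centers are open.

### 2.6 Approximation Ratio

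For a shape $\sigma$ and $x\in(0,1]$, define
$$A_\sigma(x)=\big(1-(1-c_\sigma)x\big)^{1/x},\qquad B_\sigma(x)=\big((1-\pi_\sigma)(1-x)\big)^{1/x},$$
$$Q_\sigma(x;D,m)=D^p+\big((D+m)^p-D^p\big)A_\sigma(x)+\big((D+2\min(m,D))^p-(D+m)^p\big)_+B_\sigma(x).$$
Put $\gamma_1=1.4598$ and $\gamma_2=2.5497$. The following lemma is proved in Appendix A.

**Lemma 9.** *There are constants $U_0,V_0$ and functions $U,V$, all with values in $[0,1.05]$, such that the following hold.*

*(a) For all $\sigma$, $x$ and $D,m\ge0$, we have $Q_\sigma(x;D,m)\le(1+U_0)D^p+V_0\Gamma_\sigma m^p$.*

*(b) The same bound holds with $U(x),V(x)$ in place of $U_0,V_0$.*

*(c) For all $x,\eta\in[0,1]$,*
$$1+x\big(U(x)+V(x)\Gamma^+(\eta)\big)+(1-x)\big(U_0+V_0\Gamma^-(\eta)\big)\le\gamma_p.$$

**Lemma 10.** *Fix the groups, $\bar y$ and the LP solution. Every client $j$ satisfies $\mathbb E\,N_j^p\le(\gamma_p+2\varepsilon)\,\mathsf{LP}_j$.*

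*Proof.* Let $x_G=\sum_{i\in G,\mathbf f}x_j(i,\mathbf f)$, so that $\sum_Gx_G=1$. We ignore groups with $x_G=0$. Let $\varphi_G(t)$ be the probability that no index of $G$ gives $j$ a nominal distance of at most $t$.

*One group.* Fix $G$ and write $x=x_G$. We may generate the draw from $\mu_G$ as follows. First draw $(i,\mathbf f')$ with probability $x_j(i,\mathbf f')/x$. Then, with probability $x$, set $\mathbf f=\mathbf f'$. Otherwise draw $\mathbf f$ from the distribution $\big(\mu_G-\sum_{i'\in G}x_j(i',\cdot)\big)/(1-x)$.

Condition on $(i,\mathbf f')$ and put $D=\hat d(j,f'_i)\ge h_i(j)$. If $i$ is open, its facility is within $D$ of $j$ with probability at least $x$. By (1), it is always within $D+2r_i$. A helper $z$ of $i$ gives nominal distance at most $D+h_i(z)$.

Define a random pair $(\sigma,m)$ as follows. Each contract $e$ containing $i$ puts mass $\bar y_en_\sigma$ on $(\sigma,h_i(z_e))$. The total mass is 1, and $m\ge r_i$. By the definition of scores,
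$$\mathbb E[\Gamma_\sigma m^p]\le\rho_i+\theta_i\Gamma_WD^p.\tag{3}$$

The contracts of $i$ are executed on disjoint events. So for $\tau\ge0$, equation (2) shows that:

- $i$ has a helper with $h_i(z)\le\tau$ with probability $\mathbb E[\pi_\sigma\mathbf1_{m\le\tau}]$;
- $i$ is closed and its helper has $h_i(z)>\tau$ with probability $\mathbb E[c_\sigma\mathbf1_{m>\tau}]$.

The contracts are independent of the facility draw. Hence $i$ fails to give nominal distance at most $D+\tau$ with probability at most
$$\mathbb E\Big[c_\sigma\mathbf1_{m>\tau}+\mathbf1_{\tau<2r_i}(1-x)\big(1-\pi_\sigma\mathbf1_{m\le\tau}-c_\sigma\mathbf1_{m>\tau}\big)\Big].$$
For $\tau<m$, the bracket is at most $1-(1-c_\sigma)x$. For $\tau\ge m$, it is at most $(1-\pi_\sigma)(1-x)$, and it vanishes if also $\tau\ge2\min(m,D)\ge2r_i$. For thresholds below $D$ we bound the failure probability by 1.

Now average over $(i,\mathbf f')$ and apply Jensen's inequality to $s\mapsto s^{1/x}$:
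$$\int_0^\infty\varphi_G(t)^{1/x_G}\,d(t^p)\le\mathbb E\,Q_\sigma(x_G;D,m).\tag{4}$$

*Combining the groups.* Take $i_0$ and $\eta$ from Lemma 7, and set
$$K_G=\begin{cases}1+U(x_G)+V(x_G)(\Gamma^+(\eta)+\varepsilon)&\text{if }i_0\in G,\\ 1+U_0+V_0\Gamma^-(\eta)&\text{otherwise.}\end{cases}$$
Let $L_G=\mathbb E[(1+2\theta_i)D^p]$, so that $\sum_Gx_GL_G=\mathsf{LP}_j$.

By Lemma 9(a,b), inequality (3) and Lemma 7, the right side of (4) is at most $K_GL_G$. Here we use $h_i(j)\le D$, $\Gamma^-\le\Gamma^+$ and $1.05\,\Gamma_W\le2$.

Independence of the groups, Hölder's inequality with exponents $1/x_G$, and two uses of the AM–GM inequality give
$$\mathbb E\,N_j^p\le\int_0^\infty\prod_G\varphi_G(t)\,d(t^p)\le\prod_G(K_GL_G)^{x_G}\le\Big(\sum_Gx_GK_G\Big)\Big(\sum_Gx_GL_G\Big).$$
By Lemma 9(c), the first factor is at most $\gamma_p+2\varepsilon$. ∎

### 2.7 Putting It All Together

For the correct guesses, Lemmas 5 and 10 bound the expected cost by $(\gamma_p+O(\varepsilon))\mathsf{OPT}$. By Markov's inequality, the best of $O(\varepsilon^{-1}\log n)$ repetitions meets such a bound with high probability. Section 2.2 loses another factor $1+O(\varepsilon)$. We return the best solution over all guesses, evaluated on the original instance. Since $\gamma_1<1.46$ and $\gamma_2<2.55$, a small constant $\varepsilon$ gives the claimed factors.

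There are $(k\log n)^{O(k^2)}$ choices of leaders, radii and fingerprints. We find Scarf's extreme point by trying all sets of at most $k$ contracts, of which there are $(k\log n)^{O(k)}$. All other steps take polynomial time. Finally, $(\ln n)^s\le s!\,n$, so the total time is $2^{O(k^2\log k)}n^{O(1)}$. This proves Theorem 1.

## 3 Gap-ETH Hardness

A Label Cover instance consists of a bipartite multigraph $(L\cup R,E)$, alphabets $\Sigma_L,\Sigma_R$, and a map $\psi_e:\Sigma_L\to\Sigma_R$ for each edge. A labeling satisfies $e$ if $\psi_e$ sends its left label to its right label. The *value* is the largest fraction of edges satisfied by one labeling. We use the following consequence of [CGKLL19, Section 3.1].

**Theorem 11.** *Assume the Gap-ETH. For every $\delta>0$, no algorithm that is FPT in $|L|$ distinguishes instances of value 1 from instances of value below $\delta$. This holds even if all left degrees are equal and $|\Sigma_R|=O_\delta(1)$.*

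*Proof of Theorem 2.* **Construction.** Let $k=|L|$. Create a *label point* $(u,s)$ for each $u\in L$ and $s\in\Sigma_L$.

A random *test* is drawn in three steps. Choose $v\in R$ with probability proportional to its degree. Choose independent uniform edges $e_0=(u_0,v)$ and $e_1=(u_1,v)$ at $v$. Choose a uniform function $\chi:\Sigma_R\to\{0,1\}$.

For each test of probability $q$, create $\lceil Nq\rceil$ *test points*. Here $N$ is $1/\varepsilon$ times the total number of tests and label points. The distance between two distinct points is:

- 1 between a test point and $(u_b,s)$, if $b\in\{0,1\}$ and $\chi(\psi_{e_b}(s))=b$;
- 2 between two label points, and between two test points whose tests share a left vertex;
- 3 otherwise.

Two points at distance 1 from a common point are at distance 2, so this is a metric. Every point is both a client and a facility. The instance has polynomial size. Up to $O(\varepsilon)$, the cost of a solution divided by $N$ is the expected cost of an unopened copy of a random test.

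**Completeness.** Open the $k$ label points of a satisfying labeling. The two left labels of any test project to the same right label. Whichever value $\chi$ gives that label, the test is at distance 1 from a center. The normalized cost is at most $1+O(\varepsilon)$.

**Soundness.** Consider any $k$ centers. Let $\Lambda_u$ be the set of labels opened at $u$, and let $m_u=|\Lambda_u|$. Let $Z$ be the set of left vertices of the open test points. For uniform $u\in L$,
$$\mathbb E\big[m_u+\tfrac12\mathbf1_{u\in Z}\big]\le1.$$
Put $f(u)=2^{-m_u}$ and $g(u)=f(u)\mathbf1_{u\notin Z}$. Checking the cases $m_u=0,1,2$ and $m_u\ge3$ shows that
$$m_u+\tfrac12\mathbf1_{u\in Z}+2f(u)+g(u)\ge\tfrac52.$$
Therefore
$$2\,\mathbb Ef+\mathbb Eg\ge\tfrac32.\tag{5}$$

Say that a test *collides* if $\psi_{e_0}(\Lambda_{u_0})$ meets $\psi_{e_1}(\Lambda_{u_1})$. For any $t$, the probability of a collision with $m_{u_0},m_{u_1}\le t$ is at most $t^2\delta$. To see this, label each $u$ randomly from $\Lambda_u$. Label each $v$ by choosing a random incident edge and projecting a fresh random label from its left endpoint's set. Use arbitrary labels when a set is empty. The expected value of this labeling is at least $1/t^2$ times the probability in question.

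Without a collision, no center is at distance 1 with probability at least $f(u_0)f(u_1)$ over $\chi$. The test then pays at least $2^p$, and it pays $3^p$ if $u_0,u_1\notin Z$. With $\alpha=2^p-1$ and $\beta=3^p-2^p$, its expected cost is at least
$$1+\alpha\,\mathbb E[f(u_0)f(u_1)]+\beta\,\mathbb E[g(u_0)g(u_1)]-3^p(t^2\delta+2^{-t}).$$

The vertices $u_0,u_1$ are independent and identically distributed given $v$, and each is uniform on $L$. By Jensen's inequality, the two expectations are at least $(\mathbb Ef)^2$ and $(\mathbb Eg)^2$. Cauchy–Schwarz and (5) give
$$\alpha(\mathbb Ef)^2+\beta(\mathbb Eg)^2\ge\frac{9/4}{4/\alpha+1/\beta}.$$
This equals $9/20$ for $p=1$ and $135/92$ for $p=2$. Choose $t$ large and then $\delta$ small, and rescale $\varepsilon$. ∎

## A Omitted Proofs

We prove Lemma 9 by bounding concave functions by their tangents. Write
$$A_c(x)=(1-(1-c)x)^{1/x},\qquad B_\pi(x)=((1-\pi)(1-x))^{1/x},\qquad x_\pi=\tfrac12\ln\tfrac1{1-\pi}.$$

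**Claim 12.** *$A_c$ is concave on $(0,1]$. For $\pi\le1/2$, $B_\pi$ is concave on $[x_\pi,1]$, and $B_\pi(x)/x$ is increasing on $(0,x_\pi]$.*

*Proof.* Let $g(x)=\ln(1-x)/x$. Then
$$-g'=\sum_{i\ge0}\frac{i+1}{i+2}x^i,\qquad-g''=\sum_{i\ge0}\frac{(i+1)(i+2)}{i+3}x^i.$$
The coefficient of $x^i$ in $(g')^2$ is a sum of $i+1$ terms, each at most $(i+1)/(i+2)$. Hence $g''+(g')^2\le0$.

With $q=1-c$, we have $A_c''/A_c=q^3g''(qx)+q^4g'(qx)^2\le0$.

Next, $\ln B_\pi=g-2x_\pi/x$ and $g'<0$, so $B_\pi''/B_\pi\le4x_\pi(x_\pi-x)/x^4$. Finally, for $x\le x_\pi<1/2$, we have $(\ln(B_\pi/x))'\ge1/x-1/(1-x)>0$. ∎

In particular, on $(0,x_\pi]$ we have
$$B_{1/4}\le0.3197x,\qquad B_{2/5}\le0.1671x,\qquad B_{1/2}\le0.1144x.\tag{6}$$
At zero, $A_c$ has value $e^{-q}$ and derivative $-q^2e^{-q}/2$. The other values and derivatives that we need are listed below, to within $10^{-5}$.

| $x$ | $A_0$ | $A_{1/5}$ | $A_{1/4}$ | $B_{1/4}$ | $B_{2/5}$ | $B_{1/2}$ |
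|---|---|---|---|---|---|---|
| .1 | | | .45858, −.14306 | | | |
| .357 | | | .41773, −.17706 | .12966, .17710 | | |
| .375 | .28555, −.26397 | .38630, −.19750 | | | .07313, .19804 | |
| .4 | .27885, −.27161 | | .40996, −.18422 | .13584, .11193 | | .04930, .16554 |
| .44 | .26773, −.28474 | .37305, −.21070 | .40245, −.19137 | .13924, .05882 | .08385, .13207 | .05540, .13944 |
| .5 | .25, −.30685 | .36, −.22441 | .39063, −.20312 | .14063, −.01078 | .09, .07343 | .0625, .09657 |
| .6 | .21715, −.35210 | .33626, −.25140 | .36921, −.22598 | .13444, −.11055 | .09269, −.01876 | .06840, .02079 |
| .7 | .17907, −.41273 | | .34525, −.25423 | .11873, −.20394 | | .06653, −.05922 |

*Proof of Lemma 9.* Write $A,B$ for $A_\sigma(x),B_\sigma(x)$, and note that $A\ge B$. By homogeneity and continuity we may assume $D=1$.

**Linearization.** We first obtain bounds of the form $Q_\sigma\le1+u_\sigma(x)+v_\sigma(x)m^p$. For $p=1$, take $u_\sigma=0$ and $v_\sigma=A+B$.

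For $p=2$, we have $Q_\sigma\le1+2m(A+B)+m^2(A+3B)$. The inequality $2m\le s+m^2/s$ then permits, for any $s>0$,
$$u_\sigma=s(A+B),\qquad v_\sigma=(1+1/s)A+(3+1/s)B.\tag{7}$$
If $s,t>0$ and $2\le s+t\le7-1/s$, we may instead take
$$u_\sigma=sA+tB,\qquad v_\sigma=(1+1/s)A+(7-s-1/s-t)B.\tag{8}$$
For $m>2$, the $B$-term of $Q_\sigma$ vanishes and (8) is immediate. For $m\le2$, we have
$$Q_\sigma\le1+(2m+m^2)(A-B)+\min(8,\,2+6m^2)\,B.$$
The minimum is at most $(s+t)+(8-s-t)m^2$, and (8) follows.

**Part (a).** Set $(U_0,V_0)=(0,\,0.4595)$ for $p=1$ and $(U_0,V_0)=(0.45,\,1.041)$ for $p=2$. When $p=2$, use (8) with $(s,t)=(0.95,1.2)$ for $S$ and with $(s,t)=(1.2,2)$ for $T$. Use (7) with $s=0.82$ for $W$.

On $(0,x_{\pi_\sigma}]$ we apply (6) and the tangent of $A$ at 0. The one exception is $u_S$, for which we use the tangent at 0.1. On $[x_{\pi_\sigma},1]$ we use the minimum of the tangents at the points listed below. Coefficients are rounded up.

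| $p$ | Function | Tangent points | Bound on $(0,1]$ |
|---|---|---|---|
| 1 | $v_S=A+B$ | .375, .44 | .4595 |
| 1 | $v_W=A+B$ | .357 | .5475 |
| 1 | $v_T=A+B$ | .375 | .3679 |
| 2 | $u_S=.95A+1.2B$ | .4, .44 | .4498 |
| 2 | $u_W=.82(A+B)$ | .357 | .4490 |
| 2 | $u_T=1.2A+2B$ | .4 | .4443 |
| 2 | $v_S=2.0527A+3.7974B$ | .44, .5 | 1.0408 |
| 2 | $v_W=2.22A+4.22B$ | .4, .44 | 1.4848 |
| 2 | $v_T=1.8334A+2.9667B$ | .4 | .6753 |

In every case $u_\sigma\le U_0$ and $v_\sigma\le\Gamma_\sigma V_0$.

**Part (b).** We define $xU(x)$ and $xV(x)$ by linear interpolation in the following tables. Their last rows are used in part (c).

| $p=1$: $x$ | 0 | .41 | .47 | .55 | 1 |
|---|---|---|---|---|---|
| $xU(x)$ | 0 | 0 | 0 | 0 | 0 |
| $xV(x)$ | 0 | .1885 | .2139 | .2442 | .365 |
| Bound in (c) | 1.4595 | 1.4598 | 1.4597 | 1.4594 | 1.4351 |

| $p=2$: $x$ | 0 | .5 | .5⁺ | .55 | .6 | .65 | 1 |
|---|---|---|---|---|---|---|---|
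| $xU(x)$ | 0 | .225 | .325 | .3575 | .39 | .414 | .609 |
| $xV(x)$ | 0 | .5205 | .431 | .467 | .491 | .516 | .638 |
| Bound in (c) | 2.491 | 2.5497 | 2.5347 | 2.5479 | 2.5493 | 2.5474 | 2.5214 |

Here .5⁺ denotes the limit from the right. On the first interval of each table, (b) follows from (a).

On the other intervals we check that $xu_\sigma\le xU$ and $xv_\sigma\le\Gamma_\sigma\,xV$. If $g$ is concave and $g'(\xi)\le0$, then
$$xg(x)\le xg(\xi)+\xi g'(\xi)(x-\xi).\tag{9}$$
The right side is affine, so it suffices to compare at the breakpoints.

For $p=1$, apply (9) to each $v_\sigma$ with $\xi=.44,\ .5,\ .6$ on $[.41,.47]$, $[.47,.55]$, $[.55,1]$, respectively.

For $p=2$ and $x>1/2$, use (8) with $s=1$ and with $t=4,\ 1.8,\ 5$ for $S,W,T$, respectively. Thus $u_\sigma=A+tB$ and $v_\sigma=2A+(5-t)B$. The tangents at .5 and .6 give $u_\sigma\le.65$ on $[.5,.6]$. On $[.6,1]$, apply (9) to $u_\sigma$ with $\xi=.6$. Finally, apply (9) to $v_\sigma$ with $\xi=.5,\ .6,\ .7$ on $[.5,.55]$, $[.55,.65]$, $[.65,1]$, respectively.

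Substituting the tabulated values and derivatives confirms each breakpoint comparison.

**Part (c).** For fixed $\eta$, the left side of (c) is affine in $x$ between breakpoints. So only the breakpoints need checking. At $x=0$ the worst choice is $\eta=0$, and at $x=1$ it is $\eta=1$.

At any other breakpoint, put $P=a(\Gamma_W-1)\,xV(x)$ and $P'=(1-\Gamma_T)(1-x)V_0$. The left side of (c) equals
$$1+xU(x)+xV(x)+(1-x)(U_0+V_0)+\Big(\frac{P\eta}{1+(a-1)\eta}-P'\eta\Big).$$
With $\lambda=1+(a-1)\eta$, the last term is
$$\frac{P+P'-P/\lambda-P'\lambda}{a-1}\le\frac{(\sqrt P-\sqrt{P'})^2}{a-1}.$$
Evaluating these bounds gives the last row of each table. Every entry is at most $\gamma_p$. ∎
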